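\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Simplifying the Convergence Proof of Decentralized Alternating LoRA via a Trajectory Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized alternating low-rank adaptation (LoRA), clients train one
factor for $T$ rounds at a time and average both factors over a network with
contraction rate $\rho$. Wang, Li, Zhou, Li, and Liu bound the suboptimality of
this method, \texttt{TAD-LoRA}, by the sum of an optimization error, a topology
error, and a bias. We give a short proof of their inequality by measuring every
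error in one mean-square norm over the whole run. Under the hypotheses of the
original argument, a triangle inequality and a telescoping sum suffice. That
argument postulates that the averaged weights take gradient steps. One more
triangle inequality handles the actual factor updates, with the
Polyak--{\L}ojasiewicz condition read in the factors. For stepsizes
$\eta\le\min\{1/T,(1-\rho)^2\}$, the constants are independent of $T$ and
$\rho$, and the inequality holds even without the topology error and the bias.
Quadratic examples show that both stepsize thresholds have the best possible
order.
\end{abstract}

\section{Introduction}
Low-rank adaptation (LoRA)~\cite{lora} fine-tunes a weight matrix $\theta_0$ by
learning a correction $BA$ of small rank. When several clients train together,
the product of their averaged factors differs from the average of their
products. A server can remove this discrepancy by having the clients train one
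factor at a time~\cite{rolora}. In a peer-to-peer network the discrepancy
returns, because the clients also disagree about the frozen factor.

For this setting, Wang et al.~\cite{tad} study \texttt{TAD-LoRA}, which switches
factors every $T$ rounds and mixes both factors in each round. Their main result
\cite[Theorem~V.3]{tad} concerns the averaged model $\hat\theta_R$ at a uniformly
random one of $R$ rounds. Under a local Polyak--{\L}ojasiewicz (PL) condition
with constant $\mu$, and for a sufficiently small stepsize $\eta$, it states that
\begin{equation}\label{eq:target}
\begin{aligned}
\E[F(\hat\theta_R)-F_1^\star]\le{}&
\frac1{2\mu}\Big(\frac{C_0}{\eta R}+C_1\eta\Big)\\
&+\frac{C_2\eta^2}{2\mu T(1-\rho)}+\phi(T).
\end{aligned}
\end{equation}
Here $F_1^\star$ is the centralized optimum, $\rho$ is the contraction rate of
the network, and $\phi(T)\ge0$ is the cost of switching infrequently.

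The argument in~\cite{tad}, which is the only one we know, has a long chain of
parts. It uses separate recursions for the frozen and active factors, a
steady-state estimate, a decay bound for the cross term within each phase, and a
descent lemma with four error terms. This note asks: {\it how much of that chain
does \eqref{eq:target} need?}

Our contributions are the following:
\begin{itemize}
\item We prove \eqref{eq:target}, under the hypotheses used in~\cite{tad}, from
two estimates. Neither mentions a phase, a transient, or a cross term.
\item With a third estimate we prove \eqref{eq:target} for the factor updates
themselves, without the gradient recursion that \cite{tad} assumes for the
averaged weights.
\item We determine the order of the ``sufficiently small'' stepsize in $T$ and
in $1-\rho$. In that range the last two terms of \eqref{eq:target} can be
deleted.
\end{itemize}

\section{Related Work}

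\subsection{Decentralized and Block-Coordinate Optimization}
The tools we use are classical. Our descent step is the usual one for nonconvex
stochastic gradient descent~\cite{ghadimi}, applied to the network average as in
Lian et al.~\cite{lian}; for the PL condition see~\cite{karimi}. Bounding the
norm of a whole error sequence is the idea behind the small-gain analysis of
Nedi\'c, Olshevsky, and Shi~\cite{diging} and the energy estimates of Xu et
al.~\cite{xu}. Comparing a partial gradient with its value at a time when its
block is active is standard for cyclic methods~\cite{beck,xuyin}. Our examples
for $\rho$ exploit the known fixed-point bias of decentralized gradient
descent~\cite{yuan,koloskova}. Our part is to observe that a single norm
handles consensus, alternation, and the random output together.

\subsection{Convergence of LoRA}
RoLoRA~\cite{rolora} analyzes alternation with a server. ADF-LoRA~\cite{adf},
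the precursor of~\cite{tad}, considers the decentralized scheme on a fixed
graph. Its telescoping sum bounds only the active partial gradient, and its
consensus lemma omits the gradient step.

The closest other analysis is that of Dec-LoRA~\cite{declora}. It assumes
bounded factors and measures stationarity in the factors, as we do, but it
updates both factors simultaneously on a fixed graph. RW-LoRA~\cite{rwlora}
makes the same two choices for a single model carried by a random walk. For
centralized LoRA without a bound on the factors, see~\cite{mu,stoch}.

\section{Motivation and Analysis}\label{sec:motivation}

\paragraph{Why one norm is enough}
The left side of \eqref{eq:target} is an average over time, so only
time-averaged errors matter. Delaying a sequence cannot increase its mean-square
norm over the run. Consequently, a recursion ``new error $\le\rho\,\cdot$ old
error $+$ input'' becomes a single inequality for a single number. The same fact
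handles alternation, since the factor that is frozen now was active exactly $T$
rounds ago.

\paragraph{The hypotheses of the original argument}
Some hypotheses of \eqref{eq:target} appear only inside its proof. The descent
lemma \cite[Lemma~A.6]{tad} uses bounded factors and a small stepsize. The
consensus lemma \cite[Lemma~A.4]{tad} treats each mixing matrix as independent of
the past. The PL inequality is applied to all averaged iterates, which must
therefore lie where it holds. We state these conditions explicitly.

The descent lemma also supposes that the averaged weights move by $-\eta$ times
the average stochastic gradient in weight space. LoRA does not generally do
this: a step on $B$ with weight gradient $g$ changes $BA$ by $-\eta gA^\top A$.
The supposition cannot simply be dropped (Proposition~\ref{prop:sharp}(iii)). We
therefore prove the theorem in two cases. The first keeps the supposition. The
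second removes it and takes the gradient in the PL condition with respect to the
trained factors.

\section{Methodology}

\subsection{Factor Coordinates}
There are $m$ clients with losses $f_i$, and $F=\frac1m\sum_i f_i$. Matrices
carry the Frobenius norm $\|\cdot\|$, and $\|\cdot\|_2$ is the spectral norm. For
a pair $x=(A,B)$ of factors with inner dimension $r$, put
$\|x\|^2=\|A\|^2+\|B\|^2$ and
\[
\theta(x)=\theta_0+BA,\qquad D(x,g)=(B^\top g,\;gA^\top).
\]
Let $h_i(x)=f_i(\theta(x))$ and $h(x)=F(\theta(x))$. The chain rule gives
$\nabla h_i(x)=D\big(x,\nabla f_i(\theta(x))\big)$.

\subsection{The TAD-LoRA Iteration}
Let $P_t$ be the orthogonal projection onto the $B$ coordinates when
$\lfloor t/T\rfloor$ is even, and onto the $A$ coordinates otherwise. In round
$t$, client $i$ holds $x_i^t$ and draws a stochastic gradient $g_i^t$ at
$\theta_i^t=\theta(x_i^t)$. Algorithm~1 of~\cite{tad} is
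\begin{equation}\label{eq:alg}
\begin{aligned}
u_i^t&=P_tD(x_i^t,g_i^t),\\
x_i^{t+1}&=\textstyle\sum_j(W_t)_{ij}\,(x_j^t-\eta u_j^t).
\end{aligned}
\end{equation}
The initial points may differ between clients. A bar denotes an average over
clients, and $\hat\theta_R$ is drawn uniformly from
$\bar\theta^0,\dots,\bar\theta^{R-1}$.

\section{Convergence Analysis \& Stepsize Range}

\subsection{Setup and Assumptions}
Let $J=\frac1m\mathbf 1\mathbf 1^\top$, and let $\E_t$ be expectation given
everything before round $t$. Following~\cite{tad}, $F_T^\star$ is the best value
attainable by centralized alternation with interval $T$, and $\theta_1^\star$
attains $F_1^\star$. The bias $\phi(T)=F_T^\star-F_1^\star$ is taken there to
increase from $\phi(1)=0$. We use only $\phi(T)\ge0$, and do not need the bound
$\phi(T)\le C_3\eta^2T$ of \cite[Assumption~V.2]{tad}.

\begin{assumption}[Regularity]\label{ass:reg}
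For every client $i$:
\begin{itemize}
\item $\|x_i^t\|\le M$ for $0\le t\le R$.
\item On $\mathcal K=\{\theta:\|\theta-\theta_0\|\le M^2\}$, the gradient
$\nabla f_i$ is $L$-Lipschitz and has norm at most $G$.
\item $\E_tg_i^t=\nabla f_i(\theta_i^t)$ and $\E_t\|g_i^t\|^2\le G^2$.
\end{itemize}
Each $W_t$ is doubly stochastic and independent of the past, and
$\E\|W_t-J\|_2^2\le\rho^2$ with $0<\rho<1$.
\end{assumption}

Since $\mathcal K$ is compact, smoothness and bounded variance already provide
such a $G$.

\begin{assumption}[PL condition along the run]\label{ass:pl}
For some $\mu>0$, one of the following two cases holds for all $t<R$.

\noindent(a) \emph{Weight form, as in~\cite{tad}:}
$\bar\theta^{t+1}=\bar\theta^t-\eta\bar g^t$ and
\[
F(\bar\theta^t)-F_1^\star\le\tfrac1{2\mu}\|\nabla F(\bar\theta^t)\|^2 .
\]
(b) \emph{Factor form, with no recursion assumed for $\bar\theta^t$:}
\[
h(\bar x^t)-F_1^\star\le\tfrac1{2\mu}\|\nabla h(\bar x^t)\|^2 .
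\]
\end{assumption}

Wang et al.\ describe their PL condition as holding ``on the LoRA subspace.'' If
this refers to the gradient along the rank-$r$ matrices, then near a rank-$r$
optimum it gives (b), with a rescaled $\mu$ (Appendix~\ref{app:tangent}).

\subsection{The Trajectory Norm}
For a random sequence $y=(y^t)$, define
\[
\|y\|_R=\Big(\frac1R\sum_{t=0}^{R-1}\E\|y^t\|^2\Big)^{1/2}.
\]
This is an $L^2$ norm, so it obeys the triangle inequality. It does not increase
when $y$ is delayed and padded with zeros. The proof bounds, in this norm, first
the disagreement between clients and then the gradient used for descent. Case
(b) also needs the gradient of the frozen factor.

\subsection{Convergence and the Role of the Topology}

\begin{theorem}[Convergence rate]\label{thm:main}
Under Assumptions~\ref{ass:reg} and~\ref{ass:pl}, there is a constant
$C=C(L,G,M,\mu)$ such that, for every $\eta>0$ and all $T,R\ge1$,
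\begin{equation}\label{eq:main}
\E[F(\hat\theta_R)-F_1^\star]\le\frac{CK}{2\mu}\Big(\frac1{\eta R}+\eta\Big),
\end{equation}
where
\[
K=\Big(1+\frac{\eta}{(1-\rho)^2}\Big)\cdot
\begin{cases}1&\text{in case (a)},\\(1+\eta T)^2&\text{in case (b)}.\end{cases}
\]
In particular, if $\eta\le\min\{1/T,(1-\rho)^2\}$, then \eqref{eq:target} holds
with $C_0=C_1=8C$ and any $C_2\ge0$. In case (a), $\eta\le(1-\rho)^2$ suffices.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Since $C_2$ is arbitrary, the variant
\cite[Theorem~A.8]{tad}, whose topology term lacks the factor $\eta^2$, follows
too. If the constants are allowed to depend on $T$ and $\rho$, then
\eqref{eq:main} gives \eqref{eq:target} for all $\eta\le1$. If they are not, the
stepsize restriction is forced by \eqref{eq:target} itself, as the next result
shows (Appendix~\ref{app:sharp}).

\begin{proposition}[Limits of the inequality]\label{prop:sharp}
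Fix $C_0,C_1,C_2\ge0$ and $\kappa>\max\{C_0,4C_1\}$. In each of the following
situations, \eqref{eq:target} fails for some noiseless run that satisfies
Assumption~\ref{ass:reg}, with $(L,G,M,\mu)=(2,11,2,1)$.

\noindent(i) $\eta=\kappa(1-\rho)^2$, with $\rho$ close enough to $1$. This
occurs in case (a), and also in case (b) with $T=1$.

\noindent(ii) $\eta=\kappa/T$, with $\rho$ fixed and $T$ large enough, in
case (b).

\noindent(iii) $\eta$ is any small enough stepsize and the PL inequality of case
(a) holds everywhere, but the recursion for $\bar\theta^t$ is not assumed.
\end{proposition}

\noindent{\bf Discussion.}
Wang et al.\ balance the last two terms of \eqref{eq:target} to suggest a
switching interval of order $(1-\rho)^{-1/2}$. For small stepsizes those terms
can be removed, so the inequality alone does not identify the best interval, and
we make no claim about it. This does not conflict with the experiments
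in~\cite{tad}, which use AdamW with many local steps per round.

\section{Conclusion}
The convergence theorem for \texttt{TAD-LoRA} follows from two estimates in one
norm, and a third extends it to the actual factor updates. The topology and the
switching interval enter the resulting bound only through $\eta/(1-\rho)^2$ and
$\eta T$.

\noindent{\bf Future Work.}
Like the original argument, ours assumes that the run stays bounded and inside
the PL region. It would be useful to derive this from the initialization, and to
explain the observed benefit of larger $T$ on sparse networks.

\onecolumn
\appendices
\section{Full Proof of Theorem~\ref{thm:main}}\label{app:proof}

\noindent{\bf Roadmap.}
The consensus estimate \eqref{eq:cons} and the descent estimate \eqref{eq:desc}
prove case (a), which is the setting of~\cite{tad}. The last subsection is needed
only for case (b).

\subsection{Notation and Preliminaries}
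The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on
$L,G,M$. Put
\[
\delta^t=\Big(\frac1m\sum_i\|x_i^t-\bar x^t\|^2\Big)^{1/2},
\qquad
\varepsilon^2=\Big(1+\frac{\eta}{(1-\rho)^2}\Big)\Big(\frac1{\eta R}+\eta\Big).
\]
The map $D$ is bilinear with $\|D(x,g)\|\le\|x\|\|g\|$, and $D(x,\cdot)$ is the
adjoint of the derivative of $\theta(\cdot)$ at $x$. So on the ball $\|x\|\le M$,
the map $\theta(\cdot)$ is $M$-Lipschitz with values in $\mathcal K$, and
$\nabla h_i$ is $(G+LM^2)$-Lipschitz with norm at most $MG$. Likewise
$\E_t\|u_i^t\|^2\le M^2G^2$. By convexity, $\|\bar x^t\|\le M$ and
$\bar\theta^t\in\mathcal K$.

\subsection{Consensus}
Stack the $x_i^t$ as rows and multiply \eqref{eq:alg} by $I-J$. Double
stochasticity gives $(I-J)W_t=(W_t-J)(I-J)$ and $\|W_t\|_2\le1$, hence
\[
\delta^{t+1}\le\|W_t-J\|_2\,\delta^t+\eta\Big(\frac1m\sum_i\|u_i^t\|^2\Big)^{1/2}.
\]
Since $\delta^0\le M$ and $W_t$ is independent of $\delta^t$, the triangle
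inequality gives $\|\delta\|_R\le M/\sqrt R+\rho\|\delta\|_R+\eta MG$. Therefore
\begin{equation}\label{eq:cons}
\|\delta\|_R^2\lesssim\frac{1/R+\eta^2}{(1-\rho)^2}\le\varepsilon^2 .
\end{equation}

\subsection{Descent}
Let $(z^t,w^t,\Phi,Q_t)$ stand for $(\bar\theta^t,\bar g^t,F,I)$ in case (a) and
for $(\bar x^t,\bar u^t,h,P_t)$ in case (b). Then $z^{t+1}=z^t-\eta w^t$, by
assumption in (a) and by averaging \eqref{eq:alg} in (b). Put $v^t=\E_tw^t$ and
$q^t=Q_t\nabla\Phi(z^t)$. In the two cases, $v^t-q^t$ equals
\[
\frac1m\sum_i\big(\nabla f_i(\theta_i^t)-\nabla f_i(\bar\theta^t)\big)
\qquad\text{and}\qquad
\frac1m\sum_iP_t\big(\nabla h_i(x_i^t)-\nabla h_i(\bar x^t)\big),
\]
respectively. Both have norm $O(\delta^t)$; for the first, use
$\frac1m\sum_i\|\theta_i^t-\bar\theta^t\|^2\le
\frac1m\sum_i\|\theta_i^t-\theta(\bar x^t)\|^2\le(M\delta^t)^2$.
As $v^t=Q_tv^t$, smoothness of $\Phi$ yields
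\[
\E_t\Phi(z^{t+1})-\Phi(z^t)\le-\eta\langle q^t,v^t\rangle+O(\eta^2)
=-\frac\eta2\big(\|q^t\|^2+\|v^t\|^2-\|v^t-q^t\|^2\big)+O(\eta^2).
\]
Take expectations and sum over $t<R$. The left side telescopes, and $F$ varies by
at most $2GM^2$ on $\mathcal K$, so
\begin{equation}\label{eq:desc}
\|q\|_R^2+\|v\|_R^2\lesssim\frac1{\eta R}+\eta+\|\delta\|_R^2\lesssim\varepsilon^2 .
\end{equation}
In case (a), the PL inequality gives
$2\mu\,\E[F(\hat\theta_R)-F_1^\star]\le\|q\|_R^2\lesssim\varepsilon^2$, which is
\eqref{eq:main}. \hfill$\square$

\subsection{The Frozen Factor in Case (b)}
For $t\ge T$ we have $P_t+P_{t-T}=I$, and so
\[
\|\nabla h(z^t)\|\le\|q^t\|+\|q^{t-T}\|+O\big(\|z^t-z^{t-T}\|\big),
\qquad
z^{t-T}-z^t=\eta\sum_{k=1}^Tv^{t-k}+\eta\sum_{k=1}^T(w^{t-k}-v^{t-k}).
\]
The terms of the last sum are martingale differences, hence orthogonal, so that
sum has second moment at most $TM^2G^2$. For $t<T$ we use
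$\|\nabla h(z^t)\|\le MG$. The triangle inequality now gives
\begin{equation}\label{eq:frozen}
\|\nabla h(z)\|_R\lesssim\sqrt{T/R}+\|q\|_R+\eta T\|v\|_R+\eta\sqrt T
\lesssim(1+\eta T)\,\varepsilon,
\end{equation}
by \eqref{eq:desc} and $T/R+\eta^2T\le\eta T\varepsilon^2$. Finally, expanding
the product shows, as in~\cite{tad}, that
$\bar\theta^t-\theta(\bar x^t)=\frac1m\sum_i(B_i^t-\bar B^t)(A_i^t-\bar A^t)$.
This has norm at most $(\delta^t)^2$, so
$F(\bar\theta^t)\le h(\bar x^t)+G(\delta^t)^2$. By the PL inequality,
\[
\E[F(\hat\theta_R)-F_1^\star]\le\frac1{2\mu}\|\nabla h(z)\|_R^2+G\|\delta\|_R^2,
\]
and \eqref{eq:main} follows from \eqref{eq:cons} and \eqref{eq:frozen}.
\hfill$\square$

\section{Additional Results on the Hypotheses}
Nothing in this appendix is used to prove Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
All examples have $\theta_0=0$, $r=1$, and exact gradients. In each of them
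$F(\theta)=\frac12\|\theta-\theta^\circ\|^2+\text{const}$ for some
$\theta^\circ$, so the PL inequality in the weights holds everywhere with
$\mu=1$. A minimizer of $h$ is a fixed point of centralized alternation for every
$T$. Thus the best attainable value is $F_T^\star=\min h$, and $\phi(T)=0$. The
bounds $L=2$, $G=11$, $M=2$ can be read off from the formulas.

\smallskip\noindent{\bf (i) The network threshold.}
Take scalar factors, two clients labeled $\pm$, and $W_t=J+\rho(I-J)$. Mixing
keeps the mean and multiplies deviations from it by $\rho$. In both examples
below, $s\le\kappa(1-\rho)\le1/4$ once $\rho$ is close to $1$.

For case (a), let $T=R$, $s=\rho\eta/(1-\rho)$, and
\[
f_+(\theta)=(\theta-1)^2-\theta,\qquad f_-(\theta)=\theta,\qquad
A^0_\pm=1,\qquad B^0_\pm=1-s\pm s .
\]
The local step adds $\pm\eta$ to $B_\pm$. Since $\rho(s+\eta)=s$, mixing restores
the initial state. Hence $\bar g^t=0$ and $\bar\theta^t=1-s$ throughout, so (a)
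holds. As $F(\theta)=\frac12(\theta-1)^2$, the gap is $s^2/2$.

For case (b), let $T=1$, $s=\rho\eta/(1-\rho^2)$, and
\[
A^0_\pm=1\pm s,\qquad B^0_\pm=1\pm\rho s,\qquad
f_\pm(\theta)=\tfrac12(\theta-A^0_\pm B^0_\pm)^2\mp\frac{\theta}{1\pm s}.
\]
The first local step again adds $\pm\eta$ to $B_\pm$. Since
$\rho(\rho s+\eta)=s$, mixing produces $A^1_\pm=1\pm\rho s$ and $B^1_\pm=1\pm s$.
The two factors have been exchanged, and by symmetry the next round exchanges
them back. So $\bar\theta^t$ is constant and $\bar x^t=(1,1)$. At this point
$\|\nabla h\|^2=2F'(1)^2$ and $h-F_1^\star=\frac12F'(1)^2$, so (b) holds. Since
$F'(\bar\theta^t)=s/(1-s^2)$, the gap is at least $s^2/2$.

In both examples $s\ge\rho\eta/(2(1-\rho))$, so the left side of
\eqref{eq:target} is at least $\rho^2\kappa\eta/8$. As $R\to\infty$, the right
side has limit at most $\frac\eta2\big(C_1+C_2\kappa(1-\rho)\big)$. This is
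smaller for $\rho$ close to $1$, because $\kappa>4C_1$.

\smallskip\noindent{\bf (ii) The switching threshold.}
We use the fact that training can stall while one factor is frozen
(cf.~\cite{rolora}). Take one client, the row vectors $\theta^\circ=(1,1)$ and
$A^0=(1,0)$, the scalar $B^0=1$, and $R=T$. Then $\nabla_Bh=0$, so the iterate
does not move and the gap stays $1/2$. Since $\|\nabla_Ah\|=1$, case (b) holds.
As $T\to\infty$, the right side of \eqref{eq:target} tends to
$C_0/(2\kappa)<1/2$.

\smallskip\noindent{\bf (iii) The recursion in case (a).}
Take one client, $F(\theta)=\frac12\|\theta-\operatorname{diag}(2,1)\|^2$,
$A^0=(0,1)$, and $B^0=(0,1)^\top$. Both partial gradients of $h$ vanish, so
$F(\bar\theta^t)=2$ for all $t$, whereas $F_1^\star=1/2$. The right side of
\eqref{eq:target} is below $3/2$ when $\eta$ is small and $R\ge\eta^{-2}$.
\hfill$\square$

\subsection{The PL Condition Along Rank-$r$ Matrices}\label{app:tangent}
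Suppose that $\|x\|\le M$ and that the $r$th singular value of $BA$ is at least
$\sigma>0$. Such a $\sigma$ exists on a neighborhood of $\theta_1^\star$ whenever
$\theta_1^\star-\theta_0$ has rank $r$. The $r$th singular values of $A$ and $B$
are then at least $\sigma/M$. Let $\Pi_B$ and $\Pi_A$ project orthogonally onto
the column space of $B$ and the row space of $A$. The projection of a matrix $g$
onto the tangent space of the rank-$r$ matrices at $BA$ is
$\Pi g=\Pi_Bg+(I-\Pi_B)g\Pi_A$. The two summands are orthogonal, so
\[
\|\Pi g\|^2\le\|\Pi_Bg\|^2+\|g\Pi_A\|^2
\le\frac{M^2}{\sigma^2}\big(\|B^\top g\|^2+\|gA^\top\|^2\big)
=\frac{M^2}{\sigma^2}\|D(x,g)\|^2 .
\]
Take $g=\nabla F(\theta(x))$. A PL inequality for $\Pi\nabla F$ at $\theta(x)$
with constant $\mu$ then implies the inequality of case (b) at $x$ with constant
$\mu\sigma^2/M^2$.

\end{document}
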